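# Personalized Federated Learning under Unknown Phase Shifts: A Polynomial-Time Rate for Every Decoder and a Low-Degree Lower Bound That Matches It up to Logarithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Personalized federated learning by domain adaptation gives each client its own encoder and lets the clients share a decoder. We study how much this can gain when the encoders are unknown translations. Each of $N$ clients has $m$ independent observations, with bounded labels and uniform inputs on a torus of fixed dimension. Its regression function has $K$ Fourier coefficients and lies within $\delta$ of a translate of a common decoder. We give a polynomial-time federated algorithm whose mean squared error, for every decoder and every client, is at most
$$\delta^2+\frac1m+\frac K{Nm}+\frac1m\min\Big\{\sqrt K,\ (K^3/N)^{1/4}\Big\}$$
up to logarithmic factors. It needs no warm start, no separation between clients, and no genericity of the decoder. We prove that estimators of polylogarithmic coordinate degree cannot improve on the best of this algorithm, local training and the zero predictor by more than logarithmic factors. Without a computational restriction, the last term disappears. We obtain the corresponding rates over Sobolev balls of every positive smoothness.

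**KEYWORDS** Concept shift; Covariate shift; Federated learning; Low-degree estimators; Minimax rate; Multi-reference alignment

## 1. Introduction

Federated learning (FL) lets many devices, each with little data, fit a model that none could fit alone. The main obstacle is that the devices differ. Shi and Al Kontar (2023) distinguish a covariate shift, which a client-specific encoder can undo, from a concept shift, which requires a change in the decoder. Their method, `PFL-DA`, trains personal encoders together with a shared decoder and then adjusts the decoder locally.

Their central example is the family $f_i(x)=\alpha_i\sin(2\pi(x+\theta_i))$. When the phases are uniform, the best single model is zero, whereas encoders of the form $x\mapsto x+\beta_i$ expose the common sine. They show that the population objective has the right solution in this example, and that their training algorithm approaches stationarity in general.

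This leaves open how much a client gains from a finite federation, and whether the gain can be obtained efficiently. The difficulty is circular. A client needs the decoder to find its shift, and the server needs the shifts to find the decoder. For one sine, a few observations break the circle. For a complicated decoder, every client may have too little data to learn it, and every pair of clients may have too little to align with each other.

We answer both questions for translation encoders and an arbitrary decoder. We assume independent samples, bounded labels, and uniform inputs on a torus of fixed dimension $d$. Let $N$ be the number of clients, $m$ the local sample size, $K$ the number of Fourier coefficients, and $\delta$ the size of the concept shift. Put
$$\tau=\min\{\sqrt K,\ (K^3/N)^{1/4}\}.$$
Our contributions, all up to logarithmic factors, are as follows.

- We give a polynomial-time algorithm with $O(\log K)$ communication rounds and error $\delta^2+(1+K/N+\tau)/m$ for every client. The decoder and the shifts are arbitrary, and $m$ may be far smaller than $K$.
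- We prove a lower bound for estimators of polylogarithmic coordinate degree. It matches the best of our algorithm, local training and the zero predictor. It is unconditional for that class. For general polynomial-time algorithms it is evidence of hardness, not a proof.
- We show that the unrestricted minimax rate is the same expression without $\tau$. A discretized version of the `PFL-DA` objective, minimized by exhaustive search, attains its collaborative part.
- We derive both rates over Sobolev balls of any smoothness $s>0$. When $\delta=0$ and $N=m^a$, they differ polynomially exactly when $d/(4s+d)<a<3d/(2s)$.

Section 1.1 reviews earlier work. Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary materials.

### 1.1. Related Work

**Personalized modeling.** Chen et al. (2023) find minimax rates when client models are close to one another. Collins et al. (2021) and Cai, Chakraborty, and Kpotufe (2026) study clients that share a linear representation. Translates of one function need not be close, and they can span all $K$ dimensions.

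**Shifted curves and multi-reference alignment.** The shape-invariant model goes back to Lawton, Sylvestre, and Maggio (1972). Rates for the common shape appear in Bigot and Gadat (2010) and Bigot and Gendre (2013). Bandeira, Niles-Weed, and Rigollet (2020) treat worst-case signals in fixed dimension. Romanov, Bendory, and Ordentlich (2021) show by exhaustive search that a logarithmic signal-to-noise ratio suffices for a Gaussian signal. They also note that aligning two observations requires a ratio of order $\sqrt K$.

Efficient moment methods, from Perry et al. (2019) to Weicht and Wein (2026), assume a generic signal. The closest bound that is explicit in the dimension is due to Dou, Fan, and Zhou (2024). In our units, their bispectrum guarantee needs about $K^3/(mr)^3$ clients for a signal of squared norm $r$ whose Fourier coefficients all have comparable size. When $mr$ lies between a polylogarithm and $\sqrt K$, we reach small constant relative error with about $K^3/(mr)^4$ clients, with no condition on the coefficients. Their result also covers weaker signals, where the shape is estimable but a client's own translate is not.

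**Mixtures.** Our use of successive projections to represent a tensor of logarithmic order comes from Liu and Li (2022). They cluster separated mixtures from polynomially many samples, and they also work with differences of means. We split each projection by total frequency, which leaves only rank-one eigenvector problems and yields the sharp number of clients. Filtering each client's own data removes the separation assumption. Rounding by products of Gaussian linear forms follows an idea of Barak, Kelner, and Steurer (2015). Median-of-means estimates and tournaments are standard (Lugosi and Mendelson 2019).

**Computational limits.** We use coordinate degree (Hopkins 2018; Kunisky 2025) and adapt the cumulant method of Schramm and Wein (2022). Related barriers arise in clustering (Even, Giraud, and Verzelen 2024), mixed regression (Kong et al. 2020), synchronization (Kireeva, Bandeira, and Kunisky 2024), and sparse alignment (Bendory, Mickelin, and Singer 2022).

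## 2. Model Description

### 2.1. Covariate and Concept Shifts

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Client $i\in[N]$ holds $m$ identically distributed pairs $(x_{ij},y_{ij})$, and all $Nm$ pairs are independent. We assume
$$x_{ij}\sim\mathrm{Unif}(\mathbb T^d),\qquad |y_{ij}|\le1,\qquad \mathbb E[y_{ij}\mid x_{ij}]=f_i(x_{ij}).\tag{1}$$
For an unknown decoder $g$ and unknown, arbitrary shifts $\theta_i$,
$$\|f_i-g(\cdot+\theta_i)\|\le\delta\qquad(i\in[N]),\tag{2}$$
where $\|\cdot\|$ is the $L^2$ norm and $0\le\delta\le1$. Differences in amplitude count toward $\delta$.

For an integer $q\ge1$, put $\Lambda=\{-q,\dots,q\}^d$, $K=|\Lambda|$ and $L=\log(NmK)$. Let $\Pi$ be the projection onto the frequencies in $\Lambda$. For $0<r\le1$, the class $\mathcal P(K,r,\delta)$ consists of all federations satisfying (1) and (2) with $f_i=\Pi f_i$ and $\|f_i\|^2\le r$. The risk over a class is that of the worst client:
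$$\mathcal R(\hat f;\mathcal P)=\sup_{\mathcal P}\max_i\mathbb E\|\hat f_i-f_i\|^2 .$$
Constants $c,C>0$ depend only on $d$, and on $s$ when it appears.

### 2.2. Local Summaries

Write $e(t)=\exp(2\pi\mathrm it)$ and $\langle a,b\rangle=a^*b$. Matrices carry the operator norm, and tensors the Euclidean norm. Let $u_i\in\mathbb C^\Lambda$ be the Fourier coefficients of $\Pi f_i$, so $\|u_i\|\le1$. Translation by $t$ acts as $R_t=\mathrm{diag}(e(k\cdot t))_{k\in\Lambda}$.

The proofs fix large constants $C_0,A,C_1$, in this order. Define
$$J=\lceil C_0\log K\rceil,\qquad H=\{-Jq,\dots,Jq\}^d,\qquad Q=|H|\le J^dK,$$
$$n_*=\lceil C_1L\rceil,\qquad N_0=\frac{A^2J^4Q^2}{K},\qquad \Theta=\frac N{AJ^2Q}.$$
Let $G_0\subset G$ be the grid subgroups of $\mathbb T^d$ with spacings $1/(2Jq+1)$ and $1/(m(2Jq+1))$. We take $J\ge2d$, so rounding $t$ to $G$ changes $R_t$ by at most $1/m$. By (2), there are $t_i\in G$ with $t_1=0$ and
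$$\|u_i-R_{t_i}u_1\|\le\Delta:=2\delta+1/m.\tag{3}$$

Each client forms $B=n_*(2J^2+3)$ disjoint batches of $\lfloor m/B\rfloor$ pairs. If $m<B$, it outputs zero. A *batch estimate* $Y_i$ is the average of $(y\,e(-k\cdot x))_{k\in\Lambda}$ over one batch. Parseval's identity gives
$$\mathbb EY_i=u_i,\qquad \mathrm{Cov}(Y_i)\preceq\sigma^2I,\qquad\sigma^2:=2B/m\le CL^3/m.\tag{4}$$
A *robust estimate* of a scalar is the median of $n_*$ independent unbiased estimates, taken separately for real and imaginary parts.

### 2.3. Training Algorithm

Algorithm 1 aligns each client to client 1 and then averages. With few clients, it compares their summaries directly. With many clients, it first learns a list of test directions that detect every substantial misalignment. Successive steps and repetitions use fresh batches. Runs for different values of $t$ and $\varrho$ share batches and proceed in parallel.

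> **Algorithm 1** Model Training
>
> 1. If $N\ge N_0$, obtain $\mathcal V$ from Algorithm 2. Each client computes robust estimates $\hat c_i(v)$ of $\langle v,u_i\rangle$ for $v\in\mathcal V$, and those of client 1 are broadcast. Client $i$ chooses
> $$\hat t_i\in\arg\min_{t\in G}\max_{v\in\mathcal V}|\hat c_i(R_tv)-\hat c_1(v)|.$$
> 2. If $N<N_0$, client 1 sets $\hat t_1=0$ and broadcasts $n_*$ batch estimates. Every other client forms robust estimates $\hat\Gamma_i(t',t)$ from the products $\mathrm{Re}\langle(R_{t'}-R_t)Y_1,Y_i\rangle$. It chooses
> $$\hat t_i\in\arg\min_{t\in G}\max_{t'\in G}\hat\Gamma_i(t',t).$$
> 3. The server broadcasts $\hat u=N^{-1}\sum_iR_{-\hat t_i}Y_i$. Client $i$ outputs the real part of the trigonometric polynomial with coefficients $R_{\hat t_i}\hat u$.

A misalignment by $t$ produces the difference $(R_t-I)u_1$. The filter $R_t-I$ commutes with every shift. Each client can therefore apply it without knowing its own shift, and the filtered federation again consists of approximate translates of one vector. It suffices to find a direction with constant correlation with that vector.

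> **Algorithm 2** `test_directions`
>
> Start with a list containing one arbitrary unit vector, and put $\epsilon=6\sigma$. For each $t\in G$, write $z_i=(R_t-I)u_i$ and do the following.
>
> 1. Client $i$ computes a coordinatewise robust estimate $\tilde z_i$ of $z_i$.
> 2. Broadcast $S=\{k:|\tilde z_{1k}|\le4\epsilon\}$ and add $(\tilde z_1)_{S^c}$ to the list. Client $i$ sets $S_i=\{k\in S:|\tilde z_{ik}|\le11\epsilon\}$.
> 3. For each $\varrho\in\{1/m,2/m,\dots,2\}$, run Algorithm 3 a total of $n_*$ times on the vectors $((R_t-I)Y_i)_{S_i}/\varrho$. Add its outputs, restricted to $S$, to the list.
>
> Normalize the nonzero vectors in the list. Return the set $\mathcal V$ of all their images under $R_{t'}$, $t'\in G$.

Here $z_S$ is $z$ with its coordinates outside $S$ set to zero. For $a\in\mathbb C^H$ and $y\in\mathbb C^\Lambda$, define $a\star_hy\in\mathbb C^\Lambda$ by $(a\star_hy)_k=a_{h-k}y_k$, with $a$ extended by zero. Let $\mathbf e_k$ denote the coordinate vectors.

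> **Algorithm 3** `lift_and_contract`
>
> Client $i$ supplies independent copies $X_i^1,X_i^2,\dots$ of a random vector. Let $\Psi_1:\mathbb C^\Lambda\to\mathbb C^H$ be the inclusion.
>
> 1. For $j=2,\dots,J$, and all $h\in H$:
>    - From fresh copies, client $i$ forms $w_{ih}=\Psi_{j-1}(X_i^1\otimes\cdots\otimes X_i^{j-1})\star_hX_i^j$ and an independent version $w'_{ih}$.
>    - With $\tilde w=w\mathbf 1\{\|w\|^2\le\Theta\}$, the server forms $\hat M_h=N^{-1}\sum_i\tilde w_{ih}\tilde w_{ih}'^{\,*}$. Let $c_{jh}$ be a top unit eigenvector of its Hermitian part.
>    - Define the linear map $\Psi_j$ by $\Psi_j(T\otimes y)_h=\langle c_{jh},(\Psi_{j-1}T)\star_hy\rangle$.
> 2. Repeat $100\cdot2^J$ times: draw independent standard complex Gaussian vectors $\gamma_1,\dots,\gamma_{J-1}$. For each $h\in H$, output the complex conjugate of
> $$\big(\Psi_J(\gamma_1\otimes\cdots\otimes\gamma_{J-1}\otimes\mathbf e_k)_h\big)_{k\in\Lambda}.$$

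No high-order tensor is stored. The recursion evaluates $\Psi_j$ on a product of vectors in $O(JQK)$ operations, and $2^J$ is polynomial in $K$. Algorithm 1 therefore uses $O(\log K)$ rounds and $(NmK)^{O(1)}$ arithmetic operations and $K\times K$ eigendecompositions.

## 3. Theoretical Analysis

Define
$$\rho_{\rm stat}=\min\Big\{r,\ \frac Km,\ \delta^2+\frac1m+\frac K{Nm}\Big\},\qquad
\rho_{\rm comp}=\min\Big\{r,\ \frac Km,\ \delta^2+\frac1m+\frac K{Nm}+\frac\tau m\Big\}.$$
The zero predictor has risk at most $r$. Estimating the Fourier coefficients locally has risk at most $K/m$.

### 3.1. A Guarantee for Every Decoder

**Theorem 3.1.** Under (1) and (2), for all $N,m,q\ge1$, Algorithm 1 satisfies
$$\max_i\mathbb E\|\hat f_i-\Pi f_i\|^2\le CL^C\Big(\delta^2+\frac1m+\frac K{Nm}+\frac\tau m\Big).$$
The algorithm does not use $\delta$. Given $r$ and $\delta$, a choice among this algorithm, local training and the zero predictor has risk at most $CL^C\rho_{\rm comp}$ on $\mathcal P(K,r,\delta)$.

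The proof uses only (3), (4), $\|u_i\|\le1$, and independent, identically distributed batches within each client. It thus also covers multi-reference alignment in white noise of variance $1/m$, where added Gaussian noise splits one observation into $B$ independent ones.

### 3.2. Lower Bounds and the Unrestricted Rate

An estimator has *coordinate degree* at most $D$ if each $\hat f_i$ is a sum of square-integrable terms, each depending on at most $D$ of the $Nm$ pairs. The terms are otherwise arbitrary and may combine raw data from different clients. The class includes U-statistics of order $D$ and polynomials of degree $D$ in any bounded features of single observations.

**Theorem 3.2.** Let $1\le D\le Nm$. Every estimator of coordinate degree at most $D$ satisfies
$$\mathcal R\big(\hat f;\mathcal P(K,r,\delta)\big)\ge\frac{c\,\rho_{\rm comp}}{D^3L}.$$

For polylogarithmic $D$, this matches Theorem 3.1 up to logarithmic factors. We do not claim that Algorithm 1 itself has low degree. The next theorem shows that $\tau/m$ does not reflect a lack of information.

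**Theorem 3.3.** With the infimum taken over all estimators,
$$\frac{c\,\rho_{\rm stat}}L\le\inf_{\hat f}\mathcal R\big(\hat f;\mathcal P(K,r,\delta)\big)\le CL\,\rho_{\rm stat}.$$

For smooth functions, let $\mathcal S(s,\delta)$ consist of the federations satisfying (1) and (2) whose Fourier coefficients obey $\sum_{k\in\mathbb Z^d}\max(1,|k|_\infty)^{2s}|u_{ik}|^2\le1$ for every $i$.

**Corollary 3.4.** Let $s>0$. Up to powers of $\log(2Nm)$, the minimax risk on $\mathcal S(s,\delta)$ is
$$\rho_s=\min\Big\{m^{-\frac{2s}{2s+d}},\ \delta^2+\frac1m+(Nm)^{-\frac{2s}{2s+d}}\Big\}.$$
Up to such powers, the rate
$$\rho_s+\min\Big\{m^{-\frac{4s}{4s+d}},\ (Nm^4)^{-\frac{2s}{8s+3d}}\Big\}$$
is attained in polynomial time, given $s$ and $\delta$. It is also a lower bound for estimators of polylogarithmic coordinate degree.

### 3.3. Mathematical Proof of Concept

Replace the sine by a decoder with $K$ coefficients. Take $\delta=0$, $r=1$, $m=K^a$ and $N=K^b$, with $0<a<1$. Exhaustive search has polynomially small error as soon as $b>1-a$, that is, when the pooled sample outnumbers the parameters.

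If $a>1/2$, Algorithm 1 succeeds under the same condition. If $a<1/2$, it succeeds when $b>3-4a$, while for $b<3-4a$ no estimator of polylogarithmic degree has polynomially small error. As the local sample size falls through $\sqrt K$, the required number of clients jumps from about $\sqrt K$ to about $K$. At $m=K^{1/4}$ it is about $K^2$, although about $K^{3/4}$ clients contain enough information.

Table 1 gives the smooth case. In the second row, additional clients improve the unrestricted rate but leave the efficient rate unchanged.

**Table 1.** Rates for $s=d=1$ and $\delta=0$, up to logarithms.

| Number of clients | Unrestricted | Algorithm 1 and low-degree bound |
|---|---|---|
| $N\le m^{1/5}$ | $(Nm)^{-2/3}$ | $(Nm)^{-2/3}$ |
| $m^{1/5}\le N\le m^{2/5}$ | $(Nm)^{-2/3}$ | $m^{-4/5}$ |
| $m^{2/5}\le N\le m^{1/2}$ | $(Nm)^{-2/3}$ | $(Nm^4)^{-2/11}$ |
| $m^{1/2}\le N\le m^{3/2}$ | $m^{-1}$ | $(Nm^4)^{-2/11}$ |
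| $N\ge m^{3/2}$ | $m^{-1}$ | $m^{-1}$ |

## 4. Conclusion

For translation encoders, a federation can exploit any shared decoder in polynomial time. Relative to exhaustive search, the extra error is $\tau/m$ up to logarithms, and low-degree estimators cannot avoid it.

Several questions remain. Our running time is a large polynomial, and the logarithmic factors are not optimized. We assumed uniform inputs and equal sample sizes, and we treated amplitude changes as concept shift. Noncommuting encoders would need a new argument, because our filters must commute with the unknown transformations.

## Supplementary Materials

### S1. The Lifting Step

Write $(\Psi_jT)_h=\langle\psi_{j,h},T\rangle$. Then $\psi_{1,h}=\mathbf e_h$ for $h\in\Lambda$, $\psi_{1,h}=0$ otherwise, and
$$\psi_{j,h}=\sum_{k\in\Lambda}c_{jh}(k)\,\psi_{j-1,h-k}\otimes\mathbf e_k .$$
By induction, $\|\psi_{j,h}\|\le1$, and $\psi_{j,h}$ is supported on the indices $(k_1,\dots,k_j)$ with sum $h$. These supports are disjoint. Hence, whatever the data,
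$$\|\Psi_j\|\le1,\qquad \Psi_j\big((R_ty)^{\otimes j}\big)_h=e(h\cdot t)\,\Psi_j(y^{\otimes j})_h.\tag{5}$$

Put $\nu=\sqrt{N/K}/(AJ^2Q)$ and $\eta=1/(AJ^2)$. The condition $N\ge N_0$ says that $K\nu\ge1$.

**Lemma S1.** The following holds for a sufficiently large absolute constant $A$. Let $N\ge N_0$ and let $\zeta$ be a unit vector. Suppose the inputs of Algorithm 3 are independent, and those of client $i$ have mean $\zeta_i$ and covariance at most $\sigma_0^2I$, where
$$\|\zeta_i-R_{t_i}\zeta\|\le\eta,\qquad\|\zeta_i\|_\infty\le\sigma_0,\qquad\sigma_0^2\le1/J,\qquad AJ\sigma_0^4\le\nu.$$
Then $\|\Psi_J\zeta^{\otimes J}\|^2\ge0.95$ with probability at least $1/2$.

*Proof.* Constants in this proof do not depend on $A$. For $j\le J$, we have $\|\zeta_i\|^{2j}\le C$ and
$$\|\zeta_i^{\otimes j}-(R_{t_i}\zeta)^{\otimes j}\|\le(1+\eta)^j-1\le2J\eta.\tag{6}$$
Fix a level $j\ge2$ and condition on $\Psi_{j-1}$. Put
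$$a_i=\Psi_{j-1}\zeta_i^{\otimes(j-1)},\qquad v_{ih}=\mathbb Ew_{ih}=a_i\star_h\zeta_i,\qquad M_h=\frac1N\sum_iv_{ih}v_{ih}^*.$$
Since $a_i$ is supported on $|h|_\infty\le(j-1)q$,
$$\sum_h\|v_{ih}\|^2=\|a_i\|^2\|\zeta_i\|^2\le C.\tag{7}$$

*Step 1: covariance.* For a unit vector $c$, $|\langle c,a\star_h\zeta_i\rangle|\le\|a\|_\infty\|\zeta_i\|$. Induction on the level gives $\|a_i\|_\infty\le C\sigma_0$.

Write $w_{ih}=(a_i+\chi)\star_h(\zeta_i+\xi)$, where $\chi$ and $\xi$ are independent and centered. Expanding the second moment of a tensor product and using (5),
$$\|\mathrm{Cov}(\chi)\|\le(\|\zeta_i\|^2+\sigma_0^2)^{j-1}-\|\zeta_i\|^{2(j-1)}\le CJ\sigma_0^2.$$
For a unit vector $c$, it follows that
$$\mathbb E|\langle c,a_i\star_h\xi\rangle|^2\le\sigma_0^2\|a_i\|_\infty^2,\qquad
\mathbb E|\langle c,\chi\star_h\zeta_i\rangle|^2\le CJ\sigma_0^2\|\zeta_i\|_\infty^2.$$
Conditioning on $\xi$ gives
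$$\mathbb E|\langle c,\chi\star_h\xi\rangle|^2\le CJ\sigma_0^2\sum_k|c_k|^2\,\mathbb E|\xi_k|^2\le CJ\sigma_0^4.$$
Thus $\mathrm{Cov}(w_{ih})\preceq CJ\sigma_0^4I\preceq\nu I$ for large $A$. By (7) and $K\nu\ge1$, also $\mathbb E\|w_{ih}\|^2\le CK\nu$.

*Step 2: truncation bias.* Truncation occurs with probability at most $p=\min\{1,CK\nu/\Theta\}$. Applying Cauchy–Schwarz in each direction,
$$\|\mathbb E\tilde w_{ih}-v_{ih}\|\le p\|v_{ih}\|+\sqrt{p\nu}.$$
Since $Q\nu\ge1$,
$$\sum_h\|\mathbb E\tilde w_{ih}-v_{ih}\|^2\le CQ\nu p\le\frac{CQK\nu^2}\Theta=\frac C{AJ^2}.$$
Now $\mathbb E\hat M_h=N^{-1}\sum_i(\mathbb E\tilde w_{ih})(\mathbb E\tilde w_{ih})^*$. Cauchy–Schwarz over $h$ and (7) give
$$\sum_h\|\mathbb E\hat M_h-M_h\|\le\frac C{\sqrt A\,J}.$$

*Step 3: fluctuation.* We use the matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1). For independent centered $K\times K$ matrices with $\|F_i\|\le b$, it states that
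$$\mathbb E\Big\|\sum_iF_i\Big\|\le\sqrt{2V\log(2K)}+\tfrac13b\log(2K),\qquad V=\max\Big\{\Big\|\sum_i\mathbb EF_iF_i^*\Big\|,\Big\|\sum_i\mathbb EF_i^*F_i\Big\|\Big\}.$$
The matrix $\tilde w_{ih}\tilde w_{ih}'^{\,*}$ has norm at most $\Theta$. By independence of its factors, both of its second-moment matrices are at most $CK\nu(\|v_{ih}\|^2+\nu)I$. Centering only decreases them. Therefore
$$\mathbb E\|\hat M_h-\mathbb E\hat M_h\|\le C\sqrt{\frac{JK\nu(\operatorname{tr}M_h+\nu)}N}+\frac{CJ\Theta}N.$$
By (7), $\sum_h\sqrt{\operatorname{tr}M_h+\nu}\le\sqrt{Q(C+Q\nu)}\le CQ\sqrt\nu$. The sum of the last display over $h$ is thus at most
$$CQ\nu\sqrt{JK/N}+CJQ\Theta/N\le C/(AJ).$$
Set $\varepsilon_j=\sum_h\|\hat M_h-M_h\|$. We have shown that $\mathbb E\varepsilon_j\le C/(\sqrt A\,J)$.

*Step 4: retained energy.* Let $E_j=N^{-1}\sum_i\|\Psi_j\zeta_i^{\otimes j}\|^2$. By the choice of $c_{jh}$,
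$$E_j=\sum_hc_{jh}^*M_hc_{jh}\ge\sum_h\lambda_{\max}(M_h)-2\varepsilon_j.$$
Put $v_h=(\Psi_{j-1}\zeta^{\otimes(j-1)})\star_h\zeta$. The map $T\otimes y\mapsto((\Psi_{j-1}T)\star_hy)_h$ extends to a linear contraction. So (5) and (6) give
$$\sum_h\|v_{ih}-e(h\cdot t_i)v_h\|^2\le(2J\eta)^2.$$
Test $M_h$ on a unit vector whose span contains $v_h$. Pythagoras' theorem and (7) yield
$$\sum_h\lambda_{\max}(M_h)\ge\frac1N\sum_i\|a_i\|^2\|\zeta_i\|^2-(2J\eta)^2\ge(1-2\eta)E_{j-1}-(2J\eta)^2.$$
Since $E_1\ge1-2\eta$, we obtain
$$E_J\ge(1-2\eta)^J-4J^3\eta^2-2\sum_j\varepsilon_j.$$
By Markov's inequality, $E_J\ge1-C/\sqrt A$ with probability at least $1/2$. Finally, (5) and (6) give $\|\Psi_J\zeta^{\otimes J}\|\ge\sqrt{E_J}-2J\eta$. Take $A$ large. ∎

### S2. The Contraction Step

**Lemma S2.** Let $C_0$ be sufficiently large. Suppose $\|\zeta\|=1$ and $\|\Psi_J\zeta^{\otimes J}\|^2\ge0.95$. With probability at least $1/2$, step 2 of Algorithm 3 outputs a vector $v$ such that $|\langle R_t\zeta,v\rangle|>\|v\|/4$ for some $t\in G_0$.

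*Proof.* Consider one draw of $\gamma_1,\dots,\gamma_{J-1}$. For a tensor $T$, define
$$T[\gamma]_k=\langle\gamma_1\otimes\cdots\otimes\gamma_{J-1}\otimes\mathbf e_k,\,T\rangle.$$
Then $\mathbb E\|T[\gamma]\|^2=\|T\|^2$, and the outputs are the vectors $\psi_{J,h}[\gamma]$.

Let $Z_h$ be the part of $\zeta^{\otimes J}$ with total frequency $h$, and let $b_h=\langle\psi_{J,h},Z_h\rangle$. Since $\|\psi_{J,h}\|\le1$,
$$\sum_h\|Z_h-b_h\psi_{J,h}\|^2\le1-\sum_h|b_h|^2\le0.05.$$
So $W^2:=\sum_h\|(Z_h-b_h\psi_{J,h})[\gamma]\|^2$ has mean at most $0.05$.

Put $\pi_t=\prod_{l<J}|\langle\gamma_l,R_t\zeta\rangle|^2$, so that $\mathbb E\pi_t=1$ and $\mathbb E\pi_t^2=2^{J-1}$. We have $(R_t\zeta)^{\otimes J}=\sum_he(h\cdot t)Z_h$. Parseval's identity on $G_0$ gives, for every vector $v$,
$$\sum_h|\langle v,Z_h[\gamma]\rangle|^2=\frac1Q\sum_{t\in G_0}\pi_t|\langle v,R_t\zeta\rangle|^2.\tag{8}$$
Let $\hat t$ maximize $\pi_t$ over $G_0$, and define
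$$X^2=\sum_h\|Z_h[\gamma]\|^2=\frac1Q\sum_t\pi_t,\qquad X_0^2=\sum_h|\langle R_{\hat t}\zeta,Z_h[\gamma]\rangle|^2.$$
Then $\mathbb EX^2=1$ and $\mathbb EX^4\le2^{J-1}$.

Let $\vartheta$ be the supremum of $\mathbb E|\langle\gamma_1,a\rangle||\langle\gamma_1,a'\rangle|$ over unit vectors with $|\langle a,a'\rangle|^2\le1/2$. The expectation is a continuous function of $|\langle a,a'\rangle|$ alone, and Cauchy–Schwarz is strict on this range. So $\vartheta<1$ is an absolute constant.

Call $t,t'$ *far* if $|\langle R_t\zeta,R_{t'}\zeta\rangle|^2\le1/2$. On the event $\hat t=t'$, we have $\pi_t\le\sqrt{\pi_t\pi_{t'}}$. By (8),
$$\mathbb E(X^2-X_0^2)\le\frac12+\frac1Q\sum_{t,t'\text{ far}}\mathbb E\sqrt{\pi_t\pi_{t'}}\le\frac12+Q\vartheta^{J-1}\le0.6$$
for large $C_0$. Hence $\mathbb EX_0^2\ge0.4$.

Let $F$ be the event that $|\langle R_{\hat t}\zeta,\psi_{J,h}[\gamma]\rangle|\le\|\psi_{J,h}[\gamma]\|/4$ for all $h$. On $F$, the triangle inequality gives $X_0\le(X+W)/4+W$, so $X_0^2\le X^2/8+25W^2/8$. It follows that
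$$0.4\le\frac18+\frac{25}8(0.05)+\mathbb E[X^2\mathbf 1_{F^c}].$$
The last term exceeds $0.1$. Cauchy–Schwarz gives $\mathbb P(F^c)\ge0.01\cdot2^{1-J}$. The probability that all $100\cdot2^J$ draws fail is at most $\exp(-2)$. ∎

### S3. Proof of Theorem 3.1

If $m<B$, the error is at most $1\le B/m$. Assume $m\ge B$.

By the Chebyshev and Hoeffding inequalities, a robust estimate built from variables of variance at most $V$ errs by at most $3\sqrt V$, except with probability $2\exp(-n_*/8)$. The algorithm forms at most $n_*(NmK)^C$ such estimates. Each is computed from batches independent of the direction being estimated. For large $C_1$, all are accurate except with probability $1/m$. We use these accuracy bounds below.

*Step 1: the test directions.* Let $N\ge N_0$ and write $|z|_{\mathcal V}=\max_{v\in\mathcal V}|\langle v,z\rangle|$. Put
$$\rho_0=\max\big\{6AJ^2\Delta,\ 144\sigma\sqrt J,\ 144\sigma(AJ/\nu)^{1/4}\big\}.$$
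We claim that, except with probability $2/m$,
$$\|(R_t-I)u_1\|\le\max\{\rho_0,\ 8|(R_t-I)u_1|_{\mathcal V}\}\qquad\text{for all }t\in G.\tag{9}$$

Fix $t$ with $\|z_1\|>\rho_0$. The filtered batch estimates have covariance at most $4\sigma^2I$, so $\|\tilde z_i-z_i\|_\infty\le\epsilon$. By (3), $\|z_i-R_{t_i}z_1\|\le2\Delta$.

Suppose first that $\|(z_1)_{S^c}\|\ge\|z_1\|/2$. Outside $S$ we have $|z_{1k}|\ge3\epsilon$. Thus $(\tilde z_1)_{S^c}$ approximates $(z_1)_{S^c}$ with relative error at most $1/3$. Its normalization $v$ satisfies
$$|\langle v,z_1\rangle|\ge\tfrac12\|(z_1)_{S^c}\|\ge\tfrac14\|z_1\|.$$

Otherwise $\|(z_1)_S\|\ge\|z_1\|/2$. On $S_i$ we have $|z_{ik}|\le12\epsilon$. On $S\setminus S_i$ we have $|z_{ik}|>10\epsilon$ and $|z_{1k}|\le5\epsilon$, so replacing $z_{ik}$ by zero does not increase its distance from $(R_{t_i}z_1)_k$. Hence
$$\|(z_i)_{S_i}-R_{t_i}(z_1)_S\|\le2\Delta.$$
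Let $\varrho$ be the smallest grid value that is at least $\|(z_1)_S\|$, so $\varrho\ge\rho_0/2$. Set
$$\zeta=\frac{(z_1)_S}{\|(z_1)_S\|},\qquad\zeta_i=\frac{(z_i)_{S_i}}\varrho,\qquad\sigma_0=\frac{72\sigma}\varrho.$$
Then $\|\zeta_i-R_{t_i}\zeta\|\le3\Delta/\varrho\le\eta$. The definition of $\rho_0$ ensures the other hypotheses of Lemma S1, conditionally on the $\tilde z_i$.

By Lemmas S1 and S2, each repetition succeeds with probability at least $1/4$. After restriction to $S$, normalization and a shift in $G_0$, a successful output gives $v\in\mathcal V$ with
$$|\langle v,z_1\rangle|\ge\tfrac14\|(z_1)_S\|\ge\tfrac18\|z_1\|.$$
Since $|G|(3/4)^{n_*}\le1/m$ for large $C_1$, (9) follows.

*Step 2: alignment when $N\ge N_0$.* The objective in step 1 of Algorithm 1 is within $6\sigma$ of $|R_{-t}u_i-u_1|_{\mathcal V}$. By (3), the latter is within $\Delta$ of $|(R_{t_i-t}-I)u_1|_{\mathcal V}$, which vanishes at $t=t_i$. Thus
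$$|(R_{t_i-\hat t_i}-I)u_1|_{\mathcal V}\le12\sigma+2\Delta.$$
Here $N\ge K$, so $\tau=(K^3/N)^{1/4}$ and $\nu^{-1/2}\le CL^C\tau$. Now (9) and (3) give
$$\|R_{-\hat t_i}u_i-u_1\|^2\le CL^C\big(\Delta^2+\sigma^2(1+\tau)\big)\qquad\text{for all }i.\tag{10}$$

*Step 3: alignment when $N<N_0$.* Fix $i\ne1$ and put $\ell(t)=\|R_tu_1-u_i\|$. The product $\mathrm{Re}\langle(R_{t'}-R_t)Y_1,Y_i\rangle$ has mean $(\ell(t)^2-\ell(t')^2)/2$.

Both $\|(R_{t'}-R_t)u_1\|$ and $\|(R_{t'}-R_t)^*u_i\|$ are at most $\ell(t)+\ell(t')$. The variance is therefore at most $2\sigma^2(\ell(t)+\ell(t'))^2+4K\sigma^4$. It follows that
$$\Big|\hat\Gamma_i(t',t)-\frac{\ell(t)^2-\ell(t')^2}2\Big|\le\frac{\ell(t)^2+\ell(t')^2}4+C\sigma^2\sqrt K.$$
Since $\ell(t_i)\le\Delta$, the definition of $\hat t_i$ gives
$$\tfrac14\ell(\hat t_i)^2-\tfrac34\Delta^2-C\sigma^2\sqrt K\le\hat\Gamma_i(t_i,\hat t_i)\le\max_{t'}\hat\Gamma_i(t',t_i)\le\tfrac34\Delta^2+C\sigma^2\sqrt K.$$
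Because $N<N_0\le CL^CK$, we have $\sqrt K\le CL^C\tau$. So (10) holds in this case too.

*Step 4: averaging.* The last batch is independent of the estimated shifts. Conditionally on them,
$$\mathbb E\|R_{\hat t_i}\hat u-u_i\|^2\le\Big\|\frac1N\sum_lR_{-\hat t_l}u_l-R_{-\hat t_i}u_i\Big\|^2+\frac{K\sigma^2}N.$$
The first term is always at most $4$. Except with probability $C/m$, it is at most four times the bound in (10). Taking real parts does not increase the error. ∎

### S4. Proof of Theorem 3.3

*Upper bound.* Consider $n$ independent observations with labels in $[-1,1]$, and a finite class $\mathcal F$ of $[-1,1]$-valued predictors. Least squares has expected excess risk at most
$$C\Big(\min_{\mathcal F}\text{excess risk}+\frac{\log(2|\mathcal F|)}n\Big).\tag{11}$$
This follows from Bernstein's inequality and a union bound. Indeed, each loss difference from the regression function is bounded by $4$ and has variance at most $16$ times its mean.

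We allow $b=\max_i\|f_i-\Pi f_i\|$ to be positive, for use in Section S6. The case $m=1$ is trivial. Take a $1/m$-net, of size at most $(3m)^K$, of the unit ball of real trigonometric polynomials on $\Lambda$. Clip its members to $[-1,1]$.

On half of each client's data, minimize $\sum_{i,j}(y_{ij}-g'(x_{ij}+\beta_i))^2$ over $g'$ in this set and $\beta\in G^N$. This is a discretization of objective (5) of Shi and Al Kontar (2023). By (3) and (11),
$$\frac1N\sum_l\mathbb E\|\hat g(\cdot+\hat\beta_l)-f_l\|^2\le C\Big(\Delta^2+b^2+\frac{(K+N)L}{Nm}\Big).\tag{12}$$

For all $i,l$, we have $\|f_i-f_l(\cdot+t_i-t_l)\|\le2\Delta+2b$. So for every $i$, the quantity $\mathbb E\min_{t\in G}\|\hat g(\cdot+t)-f_i\|^2$ also obeys the bound in (12). Client $i$ now chooses its shift by least squares on its remaining data. By (11), its risk obeys the same bound. Local training and the zero predictor supply the other two terms of $\rho_{\rm stat}$.

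*Lower bound.* Use labels in $\{\pm1\}$. For regression functions bounded by $1/2$, the Kullback–Leibler divergence of one pair is at most $\frac43\|f-f'\|^2$.

Let $\varphi_1,\dots,\varphi_K$ be the real orthonormal trigonometric basis. For $\varsigma\in\{\pm1\}^K$ and $\lambda\le1$, put $g_\varsigma=\sqrt{\lambda/K}\sum_l\varsigma_l\varphi_l$. Its gradient is bounded by $CK^2$. Apply Hoeffding's inequality on a grid of $CK^{2d}$ points. If $\lambda\le c/L$, the set $\mathcal A=\{\varsigma:\|g_\varsigma\|_\infty\le1/2\}$ then contains at least three quarters of the cube.

For each $l$, the edges in direction $l$ with both ends in $\mathcal A$ cover at least half of the cube. Suppose that $n$ pairs have regression function $g_\varsigma$ and the others do not depend on $\varsigma$. Across such an edge, the divergence is at most $Cn\lambda/K$.

If $\lambda\le cK/n$, Pinsker's inequality bounds the total variation across each edge by $1/2$. Under the uniform prior on $\mathcal A$, the two-point bound then gives Bayes risk at least $c\lambda/K$ for each coefficient. The total is at least $c\lambda$. We use three constructions.

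1. Take $f_i=g_\varsigma$ for all $i$. This gives $c\min\{r,1/L,K/(Nm)\}$.
2. Take $f_1=g_\varsigma$, with $g=0$ and all other $f_i=0$. This gives $c\min\{r,\delta^2,1/L,K/m\}$.
3. Take $f_i(x)=\sqrt\lambda\cos(2\pi x_1)$ for $i>1$, and let $f_1$ be this function or its half-period shift. The two-point bound gives $c\min\{r,1/m\}$.

The largest of these bounds is at least $c\rho_{\rm stat}/L$. ∎

### S5. Proof of Theorem 3.2

We have $\rho_{\rm comp}\le\rho_{\rm stat}+\min\{r,\tau/m\}$. By Theorem 3.3, it suffices to prove a lower bound of $\lambda/2$ when $\delta=0$, where
$$\lambda=c\min\Big\{r,\ \frac1{DL},\ \frac\tau{D^3m}\Big\}.$$

*Step 1: the prior.* Let $\Lambda_0$ be the frequencies in $\Lambda$ with odd first coordinate, and let $K_0=|\Lambda_0|\ge K/3$. Draw independent uniform phases $\omega_k$, one for each pair $\pm k\in\Lambda_0$, with $\omega_{-k}=\bar\omega_k$. Draw independent uniform shifts $\theta_i$. Put
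$$g(x)=\sqrt{\lambda/K_0}\sum_{k\in\Lambda_0}\omega_ke(k\cdot x),\qquad f_i=g(\cdot+\theta_i),\qquad U_{ik}=\omega_ke(k\cdot\theta_i).$$

Let $\mathcal E=\{\|g\|_\infty\le1/2\}$. Hoeffding's inequality gives $\mathbb P(|g(x)|>1/4)\le2\exp(-1/(64\lambda))$ for each $x$. The grid argument of Section S4 yields
$$p_0:=\mathbb P(\mathcal E^c)\le CK^{2d}\exp\big(-1/(64\lambda)\big).\tag{13}$$
Our prior is this law conditioned on $\mathcal E$, with labels in $\{\pm1\}$. It is supported on $\mathcal P(K,r,0)$.

*Step 2: reduction to cumulants.* Let $\mu$ be uniform on $\mathbb T^d\times\{\pm1\}$. A pair of client $i$ has density $1+yf_i(x)$ with respect to $\mu$. We can generate it as follows. Draw $Z_{ij}\sim\mu$ independently of everything else. Keep it with probability $1/2$, and otherwise replace it by a draw from the density $1+2yf_i(x)$.

The functions $e(-k\cdot x)$ and $y\,e(-k\cdot x)$, $k\in\mathbb Z^d$, form an orthonormal basis of $L^2(\mu)$. For a nonconstant basis function $\phi$,
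$$\mathbb E[\phi(x_{ij},y_{ij})\mid Z,f]=\tfrac12\phi(Z_{ij})+X_{i\phi}.\tag{14}$$
Here $X_{i\phi}=\sqrt{\lambda/K_0}\,U_{ik}$ if $\phi=y\,e(-k\cdot x)$ with $k\in\Lambda_0$, and $X_{i\phi}=0$ otherwise.

A *pattern* $\alpha$ is a set of at most $D$ triples $(i,j,\phi)$, with distinct pairs $(i,j)$ and nonconstant $\phi$. Write $\phi_\alpha$ and $X^\alpha$ for the corresponding products. The $\phi_\alpha$ are an orthonormal basis for the functions of coordinate degree at most $D$ in $L^2(\mu^{Nm})$. The density of the data is bounded above and below, so these expansions also converge in mean square under the data law.

Fix $k\in\Lambda_0$. Let $\kappa_\alpha$ be the joint cumulant, under the prior, of $\bar U_{1k}$ and the variables $X_{i\phi}$ listed in $\alpha$. Define the finite sum
$$W_k=\sum_\beta2^{|\beta|}\kappa_\beta\,\overline{\phi_\beta(Z)}.$$
By (14), orthonormality and the moment–cumulant formula,
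$$\mathbb E[\phi_\alpha(\text{data})W_k]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb EX^{\alpha\setminus\beta}=\mathbb E[\bar U_{1k}X^\alpha]=\mathbb E[\phi_\alpha(\text{data})\bar U_{1k}].$$
Every $F$ of coordinate degree at most $D$ therefore satisfies $|\mathbb EF\bar U_{1k}|^2\le\mathbb E|F|^2\,\mathbb E|W_k|^2$. Minimizing over $\mathbb E|F|^2$ gives
$$\mathbb E\big|F-\sqrt{\lambda/K_0}\,U_{1k}\big|^2\ge\frac\lambda{K_0}\big(1-\mathbb E|W_k|^2\big).$$

Apply this to the Fourier coefficients of $\hat f_1$ and sum over $k$. Since $\mathbb E|W_k|^2=\sum_\beta4^{|\beta|}|\kappa_\beta|^2$, the Bayes risk is at least $\lambda(1-\Xi)$, where
$$\Xi=\frac1{K_0}\sum_{n=1}^{D+1}\frac{(4m\lambda/K_0)^{n-1}}{(n-1)!}\sum\big|\kappa^{\mathcal E}(U_{i_1k_1},\dots,U_{i_nk_n})\big|^2.\tag{15}$$
The inner sum is over sequences in $([N]\times\Lambda_0)^n$ with $i_1=1$, and $\kappa^{\mathcal E}$ denotes the cumulant under the conditioned law. We show that $\Xi\le1/2$.

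*Step 3: removing the conditioning.* Let $\kappa$ denote the unconditioned cumulant. Recall that
$$\kappa(V_1,\dots,V_n)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{l\in P}V_l,\tag{16}$$
where $\pi$ ranges over the partitions of $[n]$. We have $\sum_\pi(|\pi|-1)!\le n^n$ and $|U_{ik}|=1$. Conditioning changes each moment by at most $2p_0$. Thus
$$|\kappa|\le n^n,\qquad|\kappa^{\mathcal E}-\kappa|\le2p_0n^{n+1}.$$
Use $|\kappa^{\mathcal E}|^2\le2|\kappa|^2+2|\kappa^{\mathcal E}-\kappa|^2$ in (15). Since $D\le Nm$, the second part contributes at most
$$8p_0^2\sum_{n\le D+1}(4Nm)^{n-1}n^{2n+2}\le p_0^2\exp(CDL).$$
By (13) and $\lambda\le c/(DL)$, this is at most $1/4$.

*Step 4: the nonzero cumulants.* Suppose $\kappa(U_{i_1k_1},\dots,U_{i_nk_n})\ne0$. We record four properties.

(a) The frequencies at the positions of each client sum to zero.

(b) Each frequency $k$ occurs as often as $-k$.

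Averaging over the shifts and phases shows that both properties hold in every block of a nonzero term of (16). They therefore hold for the whole sequence.

(c) If $n>2$, each client that occurs does so at least four times.

By (a) and the odd first coordinates, each client occurs an even number of times. Suppose client $i$ occurs exactly twice, through $U_{ik}$ and $U_{i,-k}$. Only partitions that keep these two positions together contribute to (16). The cumulant then equals the one obtained by merging them into $U_{ik}U_{i,-k}=1$. A cumulant of several variables, one of them constant, is zero.

(d) The positions can be paired, $k$ with $-k$, so that the resulting multigraph on the clients is connected.

Pairings exist by (b). Choose one with the fewest components. No edge is a bridge, since summing (a) over one side of a bridge would force its frequency to be zero. If two components contained edges with the same pair $\pm k$, exchanging partners would merge them. So distinct components involve disjoint clients and disjoint phases. They are independent, and the cumulant vanishes unless there is only one.

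*Step 5: counting.* By (b), $n$ is even. There are at most $n^n$ ways to partition the positions by client, and at most $n^{n/2}$ pairings. If there are $p$ clients, their labels can be chosen in at most $N^{p-1}$ ways.

In a connected multigraph, (a) determines the frequencies on a spanning tree from those on the other edges. This leaves at most $K_0^{n/2-p+1}$ choices of frequencies. We have $p=1$ if $n=2$, and $p\le n/4$ otherwise. The number of nonzero cumulants is therefore at most
$$n^{3n/2}K_0^{n/2}\max\{1,N/K_0\}^{(n-1)/4}.$$

Also $\sqrt{K_0}/\max\{1,N/K_0\}^{1/4}\ge\tau/3$, and $n^{7n/2}/(n-1)!\le(Cn^3)^{n-1}$ for $n\ge2$. The unconditioned cumulants thus contribute at most
$$2\sum_{n=2}^{D+1}\frac{n^{7n/2}}{(n-1)!}\Big(\frac{12m\lambda}\tau\Big)^{n-1}\le\sum_{n\ge2}\Big(\frac{CD^3m\lambda}\tau\Big)^{n-1}\le\frac14$$
to (15). Hence $\Xi\le1/2$. ∎

### S6. Proof of Corollary 3.4

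On $\mathcal S(s,\delta)$, we have $\|f_i-\Pi f_i\|^2\le q^{-2s}$. Conversely, $\mathcal S(s,\delta)$ contains $\mathcal P(K,q^{-2s},\delta)$. Also $K\asymp q^d$.

The terms $K/m$, $K/(Nm)$ and $\tau/m$ increase with $q$. Up to constants, they meet $q^{-2s}$ at
$$q_0=m^{\frac1{2s+d}},\qquad q_1=(Nm)^{\frac1{2s+d}},\qquad q_2=\max\Big\{m^{\frac2{4s+d}},\ (Nm^4)^{\frac1{8s+3d}}\Big\},$$
respectively. At these values, $L\le C\log(2Nm)$.

For the upper bounds, use local training with $q=\lceil q_0\rceil$, the estimator of Section S4 with $q=\lceil q_1\rceil$, and Algorithm 1 with $q=\lceil\min\{q_1,q_2\}\rceil$.

Theorem 3.3 at $q=\lceil q_0\rceil$ and $q=\lceil q_1\rceil$ gives the lower bounds $\min\{q_0^{-2s},\delta^2+1/m\}$ and $q_1^{-2s}$, up to logarithms. Together they give $\rho_s$. Theorem 3.2 at $q=\lceil q_2\rceil$ gives the additional lower bound $q_2^{-2s}$ for estimators of polylogarithmic degree. ∎
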